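\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\NS}{NS}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Testing and Recovering Low-dimensional Classifiers\\ with Optimal Dependence on the Surface Area}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent{\bf Abstract:}
A classifier on $\R^n$ is a linear $k$-junta if it depends on only $k$ linear combinations of its inputs. Under the Gaussian measure, this property can be tested with a number of queries independent of $n$, given a bound $s$ on the surface area. Published testers need at least polynomially many queries in $s$, whereas the known lower bound is of order $\log s$. We close this gap. Our adaptive tester makes $\poly(k/\epsilon)\log s$ queries at distance $\epsilon$, and we prove that $\Omega(k\log s)$ queries are necessary. The same method finds the relevant subspace with $n\poly(k/\epsilon)\log s$ queries, against a lower bound of $\Omega(k(n-k)\log s)$. For fixed $k$ and $\epsilon$, the two query complexities are therefore $\Theta(\log s)$ and $\Theta(n\log s)$. The main tool is a shrinking Gaussian window that follows the decision boundary at a cost per scale that does not depend on $s$.

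\vspace{9pt}
\noindent{\it Key words and phrases:}
Gaussian surface area, linear junta, membership queries, multi-index model, property testing.
\end{quotation}

\section{Introduction}

Many predictors with high-dimensional inputs use only a few linear features. A classifier $f:\R^n\to\{-1,1\}$ that is determined by $k$ such features is called a linear $k$-junta, or a multi-index model. When $f$ is available as a black box, one would like to decide whether it has this form and, if so, to find the features. De, Mossel and Neeman \cite{DMN19} introduced the testing problem, motivated by the compression of deep networks.

Some regularity is needed, since a very rough function of one variable looks like noise to any fixed number of queries. The usual measure of regularity is the Gaussian surface area $s$ of the decision boundary. The tester of \cite{DMN19} makes $\poly(ks/\epsilon)$ non-adaptive queries, and every non-adaptive tester needs $s^{\Omega(1)}$ queries. For general testers this gives only the lower bound $\Omega(\log s)$, as recorded in \cite{DMN21}. The exponential gap matters in the motivating example, because the surface area of a ReLU classifier can be exponential in its depth.

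In this paper we show that $\log s$ is the correct order, with no additional factor depending on $s$. The upper bound is also polynomial in $k$ and $1/\epsilon$. We then determine the order in both $n$ and $s$ of the number of queries needed to find the relevant subspace.

The method has two parts. The first is a \emph{decoder}, which replaces an input by a point of a random $k$-dimensional subspace that $f$ can hardly tell apart from it. The decoder learns a metric from local slopes of $f$. A fresh binary search for each useful slope would cost $\log s$ queries, and about $\log s$ slopes are needed. We avoid this product by following the boundary down the scales while the metric changes. The surface area bound forces a useful slope to appear at a fraction of the scales that does not depend on $s$. The second part checks that the decoder is approximately linear and that its output predicts $f$. A function that passes both checks is close to a linear junta.

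Section 2 defines the problems and lists the Gaussian inequalities that we use. Section 3 discusses earlier work. The algorithms are given in Section 4 and analyzed in Section 5. Section 6 treats subspace recovery and a stronger form of soundness. The supporting lemmas and the lower bounds are proved in the appendices.

\section{Preliminary background}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\preceq$ for the positive semidefinite order. For $S\succ0$ put $\|v\|_S=(v^\top S^{-1}v)^{1/2}$. The standard Gaussian measure on $\R^j$ is $\gamma_j$, and $\|\phi\|_a=(\int|\phi|^a\,d\gamma_j)^{1/a}$. The letter $C$ denotes large absolute constants, and $c_0$ a sufficiently small one. All functions are Borel measurable. Throughout, $1\le k<n$, $s\ge2$, $0<\epsilon<1$ and $\ell=\lceil\log s\rceil$.

\subsection{Linear juntas and the query model}

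A function $f:\R^n\to\{-1,1\}$ is a \emph{linear $k$-junta} if
\begin{equation}\label{model}
f(x)=g(B^\top x)\quad\text{for all }x,
\end{equation}
where $B\in\R^{n\times k}$, $B^\top B=I_k$ and $g:\R^k\to\{-1,1\}$. The distance between two classifiers is the $\gamma_n$-measure of the set where they differ. An algorithm may evaluate $f$ at adaptively chosen points of $\R^n$. It computes with real numbers and can draw Gaussian variables.

\subsection{Surface area and Gaussian noise}

The Gaussian surface area of $f$ is $\Gamma(f)=\liminf_{a\downarrow0}\gamma_n(E_a\setminus E)/a$, where $E=\{f=1\}$ and $E_a$ is its $a$-neighborhood. For independent standard Gaussian vectors $x,y$, let $x_\rho=e^{-\rho^2/2}x+(1-e^{-\rho^2})^{1/2}y$. Ledoux's inequality (\cite{Led94}; see \cite[Lemma 15]{DMN19}) states that
\begin{equation}\label{ledoux}
\Pr[f(x)\ne f(x_\rho)]\le\sqrt{2/\pi}\,\rho s\quad\text{for all }\rho>0
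\end{equation}
whenever $\Gamma(f)\le s$. Under (\ref{model}), the link $g$ then satisfies (\ref{ledoux}) too. The smoothed function $f_\rho(x)=\E_yf(x_\rho)$ has gradient
\begin{equation}\label{grad}
\nabla f_\rho(x)=(e^{\rho^2}-1)^{-1/2}\,\E_y[y\,f(x_\rho)],\qquad\text{so that}\quad|\nabla f_\rho|\le1/\rho.
\end{equation}

For $0\preceq D\preceq I$, define $U_D\phi(x)=\E_y\phi(D^{1/2}x+(I-D)^{1/2}y)$. In an eigenbasis of $D$, this operator multiplies the Hermite polynomial of multi-index $\beta$ by $\prod_jD_{jj}^{\beta_j/2}$. We use the hypercontractive inequality of Nelson \cite{Nel73} and its reverse, due to Borell \cite{Bor82}:
\begin{align}
\|U_D\phi\|_b&\le\|\phi\|_a&&\text{if }1<a\le b\text{ and }D\preceq\tfrac{a-1}{b-1}I,\label{hyp}\\
\|U_D\phi\|_b&\ge\|\phi\|_a&&\text{if }\phi\ge0,\ b\le a<1\text{ and }D\preceq\tfrac{1-a}{1-b}I.\label{rev}
\end{align}
The matrix forms follow from the scalar ones by Jensen's inequality, because $U_D=U_{D/t}U_{tI}$ when $D\preceq tI\preceq I$.

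\section{Literature review on low-dimensional black-box functions}

Earlier work falls into two groups, according to whether the subspace is only tested for or is also estimated.

In the first group, the closest results are those of De, Mossel and Neeman. The tester of \cite{DMN19} estimates a Gram matrix of smoothed gradients with $\poly(ks/\epsilon)$ queries. The same paper proves a non-adaptive lower bound of $s^{1/10}$ for $k=1$, using randomly colored strips that are cut once. Our testing lower bound uses the $k$-dimensional version of that construction. In \cite{DMN21} they give a fully noise-tolerant tester with $k^{\poly(s/\epsilon)}$ queries. Tolerance is a stronger requirement, and our tester does not provide it. For ordinary juntas on the Boolean cube, adaptivity saves only a polynomial factor \cite{Bla09,CSTWX18}.

In the second group, Fornasier, Schnass and Vyb\'iral \cite{FSV12} recover the subspace of a smooth real-valued function from finite differences. Diakonikolas et al.\ \cite{DKKTZ24} use smoothed gradients to reduce the dimension in agnostic learning, with a number of queries polynomial in the smoothness parameter. For passive data, MAVE \cite{XTLZ02} and the structure-adaptive method \cite{HJPS01,DJS08} alternate between estimating local slopes and reshaping the smoothing kernel. Our decoder uses this alternation, with a determinant argument of the kind found in space-dilation and ellipsoid methods \cite{Shor85}.

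Three other ideas in the proof come from earlier work. That a random $k$-dimensional subspace contains a representative of every input is the basis of random-embedding optimization \cite{WHZMD16}. Shrinking a measure through noisy observations of a hidden point is Eldan's stochastic localization \cite{Eld13}. Our linearity check follows Blum, Luby and Rubinfeld \cite{BLR93}, whose test was adapted to real functions in \cite{FY20,ABFKY23}. We need an approximate version with no loss in the dimension, and we prove one.

\section{Methodology}

The parameters are
\begin{equation}\label{param}
\begin{gathered}
\delta=c_0\epsilon,\qquad m=\lceil200k^2/\delta^2\rceil,\qquad M=\lceil200m/\delta\rceil,\qquad\lambda=\sqrt k\,\delta^{-3/2},\\
\kappa=2000k^2\sqrt{mM},\qquad\tau=1/(4\kappa^2),\qquad N=\lceil\kappa^{48}\rceil,\qquad T=N^2\ell.
\end{gathered}
\end{equation}
Only $T$ depends on $s$. Since $c_0$ is small, $N$ exceeds any absolute constant required below. Let $A\in\R^{n\times m}$ have independent $\cN(0,1/m)$ entries, and let $A_1$ consist of its first $k$ columns. We identify $\R^k$ with the first $k$ coordinates of $\R^m$, and put $d=k+1$.

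\subsection{The decoder}

Given $x\in\R^n$, let $X=[A_1,x]\in\R^{n\times d}$. Under (\ref{model}), there is almost surely a $u_0$ with $B^\top x=B^\top A_1u_0$. Every function $v\mapsto f(y+Xv)$ is then constant in the direction $\nu=(-u_0,1)$. The decoder maintains a matrix $Q$ that grows in the directions where $f$ varies, but not along $\nu$.

It also maintains a center $c\in\R^d$ and a radius $r$. The \emph{window} is the measure $\cN(c,\Sigma)$ with $\Sigma=r^2Q^{-1}$. The window shrinks toward a \emph{target} point. When the color of the target begins to dominate the window, the target is replaced by a point of the other color.

\begin{algorithm}[ht]
\caption{The decoder $u(x)$}\label{dec}
\begin{algorithmic}[1]
\State Set $Q=I_d$.
\For{each of $N^6$ rounds}
\State Draw $\zeta\sim\gamma_m$. The \emph{color} of $v\in\R^d$ in this round is $\chi(v)=f(A\zeta+Xv)$.
\State Set $c=0$ and $r=\tau$, and draw two points from the window. If their colors differ, the round is \emph{active} and the first point is the target.
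\For{$t=0,\dots,T-1$}
\State In an inactive round, replace $Q$ by $(1-N^{-5})Q+N^{-5}I$ and skip (a)--(c).
\State (a) \emph{Switch.} Draw two batches of $N$ points from the window. If either batch has only the color of the target, draw further points until the other color appears, and make that point the target.
\State (b) \emph{Slope.} Average $\xi\,\chi(c+rQ^{-1/2}\xi)$ over $N^6$ draws $\xi\sim\gamma_d$, and project the result onto the unit ball to obtain $\hat G$. Put
\[
Q'=(1-N^{-5})Q+N^{-5}I+N^{-1}Q^{1/2}\hat G\hat G^\top Q^{1/2},\qquad r'^2=(1-N^{-1})r^2 .
\]
\State (c) \emph{Zoom.} Let $\Sigma'=r'^2Q'^{-1}$, and let $o$ be the target plus independent noise of law $\cN(0,(\Sigma'^{-1}-\Sigma^{-1})^{-1})$. Replace $(c,r,Q)$ by $(o+\Sigma'\Sigma^{-1}(c-o),\,r',\,Q')$.
\EndFor
\EndFor
\State Take the matrix $Q$ held at the start of a uniformly chosen round. Return the minimizer of $(-u,1)^\top Q(-u,1)$ over $u\in\R^k$ with $|u|\le\kappa$.
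\end{algorithmic}
\end{algorithm}

We stop Algorithm \ref{dec} and return $0$ if it tries to make more than $N^{15}\ell$ queries. By induction,
\begin{equation}\label{Qstep}
Q\succeq I,\qquad(1-N^{-5})Q\preceq Q'\preceq(1+N^{-1})Q.
\end{equation}
Hence $\Sigma'\prec\Sigma$, and step (c) is well defined. The new window is the posterior given $o$ when the old window is the prior.

\subsection{The tester}

The tester draws the decoder's internal randomness once and reuses it in every call. Thus $u$ is a fixed function from $\R^n$ to $\R^k$. Its errors are measured on inputs $A\zeta$, for which a correct code $\zeta\in\R^m$ is known. These errors define the norm used in the linearity check. They also determine how much noise is added before the prediction check.

\begin{algorithm}[ht]
\caption{The tester}\label{test}
\begin{algorithmic}[1]
\State Draw $A$ and the randomness of the decoder. Write $\eta(\zeta)=u(A\zeta)-\zeta\in\R^m$.
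\State Draw $\zeta_1,\dots,\zeta_M\sim\gamma_m$. With $\iota=1/(sN^4)$, set
\[
S=\iota^2I_m+\sum_{j=1}^M\eta(\zeta_j)\eta(\zeta_j)^\top,\qquad\Psi=(I_m+\lambda^2S)^{-1}.
\]
\State From $\lceil C/\delta\rceil$ independent draws of $x,y\sim\gamma_n$ and $\xi\sim\gamma_m$, estimate
\begin{align*}
\pi_1&=\Pr\Big[\big\|u\big(\tfrac{x+y}{\sqrt2}\big)-\tfrac{u(x)+u(y)}{\sqrt2}\big\|_S>3\Big],\\
\pi_2&=\Pr\big[f(x)\ne f\big(A\Psi u(x)+A(I-\Psi^2)^{1/2}\xi\big)\big].
\end{align*}
\State Accept if both empirical frequencies are at most $7\delta$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

The decoder cannot locate $u_0$ in directions on which $g$ hardly depends, so its error must be measured by its effect on $g$. Section 5.1 introduces a suitable measure. Section 5.2 states the query bounds, and Section 5.3 proves the upper bound.

\subsection{Directional noise sensitivity}

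Under (\ref{model}), put $P=B^\top A$, $P_1=B^\top A_1$ and $K=PP^\top$. For $0\preceq H\preceq K$, define
\[
\NS(H)=\Pr[g(y+w)\ne g(y+w')],
\]
where $y\sim\cN(0,K-H)$ and $w,w'\sim\cN(0,H)$ are independent. The two arguments of $g$ each have covariance $K$, and their cross-covariance is $K-H$.

\subsection{Query complexity bounds}

The tester must distinguish the following two cases.

\medskip
\noindent(A1) $f$ is a linear $k$-junta and $\Gamma(f)\le s$.

\noindent(A2) $f$ has distance more than $\epsilon$ from every linear $k$-junta.

\begin{thm}\label{main}
Algorithm \ref{test} makes at most $C(k/\epsilon)^C\log s$ queries. With probability at least $0.9$, it accepts under (A1) and rejects under (A2).
\end{thm}

\begin{thm}\label{lower}
Let $s\ge Ck^6$ and $\epsilon\le1/10$. Every adaptive algorithm that distinguishes (A1) from (A2) with probability at least $2/3$ makes at least $(k\log s)/10$ queries.
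\end{thm}

For fixed $k$ and $\epsilon\le1/10$, the complexity is thus $\Theta(\log s)$, uniformly in $n$. Together with the bound $s^{1/10}$ of \cite{DMN19}, this shows that adaptivity gives an exponential saving. The tester uses polynomially many standard matrix operations. We have not optimized the exponent of $k/\epsilon$, and its best value remains open.

As an example, consider the sign of a ReLU network with $W$ hidden units. Its decision boundary lies in at most $(W+1)2^W$ hyperplanes, so $s\le(W+1)2^W$. Sawtooth networks \cite{Tel16} show that exponential growth can occur. Theorem \ref{main} tests whether such a classifier uses only $k$ linear features with $W\poly(k/\epsilon)$ queries, whatever its depth and weights.

\subsection{Proof of the main theorem}

Four lemmas are needed. Their proofs are in Appendix A.

\begin{lem}\label{smooth}
Let $\|V-I\|_F\le1/2$ for a covariance matrix $V$. The total variation distance between $\cN(0,V)$ and $\cN(0,I)$ is at most $\|V-I\|_F$. If a classifier $g$ satisfies (\ref{ledoux}), then $\E_{\cN(0,V)}|g-g_\rho|\le3\sqrt{s\rho}$. Consequently, for any coupling of $z,z'\sim\cN(0,V)$,
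\begin{equation}\label{couple}
2\Pr[g(z)\ne g(z')]\le6\sqrt{s\rho}+\E|z-z'|/\rho .
\end{equation}
\end{lem}

\begin{lem}\label{ns}
Let $0\preceq H,H_1,\dots,H_a\preceq K$, and suppose $H\preceq b\sum_jH_j$ for an integer $b\ge1$. Then $\NS(H)\le ab\sum_j\NS(H_j)$.
\end{lem}

\begin{lem}\label{decoder}
Assume (A1). Fix $A$ and $x$ such that $\|K-I\|_F\le1/4$, $\|B^\top X\|_F\le\kappa$, and $B^\top x=P_1u_0$ for some $|u_0|\le\kappa$. Then $w=B^\top x-P_1u(x)$ satisfies $\tau^2ww^\top\preceq K$ and
\[
\E\,\NS(\tau^2ww^\top)\le N^{-1/4},
\]
where the expectation is over the decoder's randomness.
\end{lem}

\begin{lem}\label{linear}
There is an absolute constant $\beta_0>0$ with the following property. Let $0<\beta\le\beta_0$, and let $u$ map $\R^n$ into a finite-dimensional Euclidean space. If
\[
\Pr_{x,y\sim\gamma_n}\Big[\big|u\big(\tfrac{x+y}{\sqrt2}\big)-\tfrac{u(x)+u(y)}{\sqrt2}\big|>1\Big]\le\beta/8,
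\]
then some linear map $L$ into that space satisfies $\Pr[|u(x)-Lx|>\beta^{-1/2}]\le\beta$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{main}]
There are $O(M)$ calls to the decoder, each making at most $N^{15}\ell$ queries. This gives the query bound. By Chebyshev's inequality, the last step accepts with probability at least $0.98$ if $\max(\pi_1,\pi_2)\le5\delta$. It rejects with probability at least $0.98$ if $\max(\pi_1,\pi_2)>10\delta$.

Since $\Psi^2(I-\Psi^2)^{-1}=(2\lambda^2S+\lambda^4S^2)^{-1}\preceq(\lambda^2S)^{-1}$, Pinsker's inequality gives
\begin{equation}\label{tv}
d_{\rm TV}\big(\cN(\Psi v,I-\Psi^2),\,\cN(\Psi v',I-\Psi^2)\big)\le\|v-v'\|_S/\lambda .
\end{equation}

\emph{Soundness.} Fix $A$, $u$ and $S$, and suppose $\pi_1,\pi_2\le10\delta$. Apply Lemma \ref{linear} to $u/3$ in the space $(\R^k,\|\cdot\|_S)$, with $\beta=80\delta$. It gives a linear map $L:\R^n\to\R^k$ such that
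\begin{equation}\label{Lclose}
\Pr[\|u(x)-Lx\|_S>\delta^{-1/2}]\le80\delta .
\end{equation}
By (\ref{tv}),
\begin{equation}\label{sound}
\Pr\big[f(x)\ne f\big(A\Psi Lx+A(I-\Psi^2)^{1/2}\xi\big)\big]\le10\delta+80\delta+\delta^{-1/2}/\lambda\le91\delta .
\end{equation}
The same bound holds for some fixed value of $\xi$. The second function is then a linear $k$-junta, so (A2) fails.

\emph{Completeness.} Assume (A1). The entries of $P$ are independent $\cN(0,1/m)$. Each of the following events has probability at least $0.99$.
\begin{enumerate}
\item[(E1)] $\|K-I\|_F\le\delta$. Indeed, $\E\|K-I\|_F^2=k(k+1)/m$.
\item[(E2)] $\|P_1^{-1}\|\le100k^{3/2}\sqrt m$. The distance from a column of $\sqrt mP_1$ to the span of the others has the law of $|\cN(0,1)|$. The least singular value is at least $k^{-1/2}$ times the smallest of these $k$ distances.
\item[(E3)] $\sum_j|P\zeta_j|^2\le100Mk$. The sum has mean $Mk$.
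\item[(E4)] A fresh $\zeta\sim\gamma_m$ satisfies $\Pr_\zeta[\|\eta(\zeta)\|_S>1]\le\delta$.
\end{enumerate}
To verify (E4), fix $A$ and $u$. Put $\zeta_{M+1}=\zeta$, $\eta_j=\eta(\zeta_j)$ and $S_+=S+\eta_{M+1}\eta_{M+1}^\top$. The $M+1$ numbers $\|\eta_j\|_{S_+}^2$ are exchangeable and sum to at most $m$. The last one equals $a/(1+a)$, where $a=\|\eta_{M+1}\|_S^2$. Hence $\Pr[a>1]\le2m/(M+1)\le\delta/100$, and Markov's inequality applies.

Let $H=P(I-\Psi)P^\top$. Then $0\preceq H\preceq K$. Since $I-\Psi\preceq\lambda^2S$, we also have
\[
H\preceq\lceil\lambda^2/\tau^2\rceil\Big(\iota^2K+\sum_{j=1}^M\tau^2(P\eta_j)(P\eta_j)^\top\Big).
\]
The events (E1)--(E3) do not involve the decoder's randomness. When they hold, Lemma \ref{decoder} applies to each $x=A\zeta_j$, with $w=-P\eta_j$. Moreover, (\ref{couple}) with $\rho=1/(sN^2)$ gives $\NS(\iota^2K)\le4/N$. By Lemma \ref{ns}, the expectation of $\NS(H)$ over the decoder's randomness is at most
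\[
\lceil\lambda^2/\tau^2\rceil(M+1)^2N^{-1/4}\le17\kappa^6\cdot\kappa^4\cdot\kappa^{-12}\le\delta/100 .
\]
So, with probability at least $0.95$, the events (E1)--(E4) hold and $\NS(H)\le\delta$. Fix such an outcome.

The decoder uses $x$ only through its queries, so $u(x)$ depends only on $B^\top x$. By Lemma \ref{smooth}, replacing one Gaussian input $x$ by $A\zeta$ therefore changes $\pi_1$ or $\pi_2$ by at most $\delta$. With the inputs $A\zeta$ and $A\zeta'$, the vector in the definition of $\pi_1$ is
\[
\eta\big((\zeta+\zeta')/\sqrt2\big)-\big(\eta(\zeta)+\eta(\zeta')\big)/\sqrt2 .
\]
By (E4), its norm exceeds $1+\sqrt2$ with probability at most $3\delta$. Hence $\pi_1\le5\delta$.

In $\pi_2$, first replace $x$ by $A\zeta$, and then replace $u(A\zeta)$ by $\zeta$. By (E4) and (\ref{tv}), the second replacement costs at most $\delta+1/\lambda\le2\delta$. What remains is
\[
\Pr\big[g(P\zeta)\ne g\big(P\Psi\zeta+P(I-\Psi^2)^{1/2}\xi\big)\big]=\NS(H).
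\]
Hence $\pi_2\le4\delta$, which completes the proof.
\end{proof}

\section{Extension}

The tester never computes the map $L$. Computing it yields the relevant subspace. Say that a $k$-dimensional subspace $\cV$ is \emph{$\epsilon$-sufficient} if $f$ is within distance $\epsilon$ of a classifier that depends only on the projection onto $\cV$.

\begin{thm}\label{recover}
Under (A1), an $\epsilon$-sufficient subspace can be found with probability at least $0.9$ using $Cn(k/\epsilon)^C\log s$ queries. Conversely, if $s\ge Ck^6$ and $\epsilon\le1/10$, every algorithm that finds one with probability at least $2/3$ makes at least $k(n-k)(\log s)/2$ queries.
\end{thm}

The algorithm calls the decoder at $O(n)$ Gaussian points and solves $k$ linear programs. For fixed $k$ and $\epsilon\le1/10$, its cost $\Theta(n\log s)$ is optimal in $n$ and $s$ jointly.

The tester of \cite{DMN19} also certifies that the nearby junta has surface area at most $(1+\epsilon)s$. We obtain the same guarantee by adding the noise sensitivity test of \cite{KNOW14}, with the analysis of Neeman \cite{Nee14}.

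\begin{cor}\label{area}
With $C(k/\epsilon)^C\log s$ queries and success probability at least $2/3$, one can distinguish (A1) from the case that $f$ has distance more than $\epsilon$ from every linear $k$-junta of surface area at most $(1+\epsilon)s$.
\end{cor}

Both results are proved in Appendix C.

\appendix

\section{Proofs of the lemmas in Section 5}

\begin{proof}[Proof of Lemma \ref{smooth}]
The $\chi^2$-divergence of $\cN(0,V)$ from $\cN(0,I)$ is
\[
\det(I-(V-I)^2)^{-1/2}-1\le(1-\|V-I\|_F^2)^{-1/2}-1\le\|V-I\|_F^2 .
\]
This bounds the total variation distance. By (\ref{ledoux}), $\|g-g_\rho\|_2^2\le2\|g-g_\rho\|_1\le4s\rho$. The second claim follows from the Cauchy--Schwarz inequality, and (\ref{couple}) then follows from (\ref{grad}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{ns}]
We have $2\NS(H)=1-\E_y(\E_wg(y+w))^2$, so $\NS$ is monotone by Jensen's inequality. If $H'+H''\preceq K$, resampling the two independent noise components one after the other shows that $\NS(H'+H'')\le\NS(H')+\NS(H'')$. Therefore
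\[
\NS(H)\le ab\,\NS\big(H/(ab)\big)\le ab\,\NS\Big(\sum_jH_j/a\Big)\le ab\sum_j\NS(H_j).\qedhere
\]
\end{proof}

We prove Lemma \ref{decoder} through three further lemmas, all under its hypotheses. Until the final step, the decoder is run without its query limit.

Put $J=B^\top X$. In a given round, let $y=P\zeta\sim\cN(0,K)$, so that $\chi(v)=g(y+Jv)$. Let $\mu_t$ be the window at the start of step $t$, and let $\mu_T$ be the final window. For $\phi:\R^k\to\R$, write $\mu_t(\phi)=\int\phi(y+Jv)\,\mu_t(dv)$. At the start of the round, the matrix $W=\tau^2JQ^{-1}J^\top$ is independent of $y$ and has trace at most $1/16$. Lemma \ref{smooth} with $V=K+W$ gives
\begin{equation}\label{start}
\E\,\mu_0(|g-g_\rho|)\le3\sqrt{s\rho}.
\end{equation}

In an active round, let $p_t$ be the $\mu_t$-mass of the target's color, and let $q_t=1-p_t$. Both are almost surely positive, because all windows are equivalent measures. The probability of a switch at step $t$ is $\omega(q_t)$, where
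\begin{equation}\label{omega}
\omega(q)=1-\big(1-(1-q)^N\big)^2,\qquad\omega(q)\le2(1-q)^N,\qquad1-\omega(q)\le(Nq)^2 .
\end{equation}
Let $\Lambda_t$ be the product of $1/q_j$ over the steps $j<t$ at which a switch occurred. It measures how strongly the choice of targets has biased the window. Let
\[
G_t=\E_{\xi\sim\gamma_d}\big[\xi\,\chi(c+rQ^{-1/2}\xi)\big]
\]
be the true slope at step $t$. Since $|G_t|\le1$, the conditional mean square error of $\hat G_t$ is at most $dN^{-6}\le N^{-5}$. In inactive rounds set $G_t=\hat G_t=0$. Finally, write $\E^\circ[Z]=\E[Z;\text{ the round is active}]$.

Let $\cF_t$ be generated by the earlier rounds, by $y$, and by the colors, slope estimates and observations $o$ obtained before step $t$. It does not include the position of the target.

\begin{lem}\label{step}
In an active round,
\begin{align}
\E[1/q_{t+1}\mid\cF_t]&\le2N^2,\label{inv}\\
\E[p_{t+1}-p_t\mid\cF_t]&\le-\omega(q_t)(1-2q_t)+2N^{-1}|G_t|^{2/3}+4N^{-2}.\label{drift}
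\end{align}
Moreover $\E^\circ[1/q_0]\le1$, and for every bounded $\phi\ge0$ and $t\le T$,
\begin{equation}\label{super}
\E^\circ\Big[\frac{\mu_t(\phi)}{p_t\Lambda_t}\Big]\le\E\,\mu_0(\phi).
\end{equation}
\end{lem}

\begin{proof}
Given $\cF_t$, the law of the target is $\mu_t$ conditioned on the target's color. This holds initially. Step (a) preserves it by rejection sampling, step (b) does not use the target, and step (c) preserves it by Bayes' rule.

Condition also on the colors seen in (a) and on $\hat G_t$. Write $\mu,p,q$ for the window and masses just before (c), and $\mu',p',q'$ for those just after it. Let $\E_0$ denote expectation under the law that $o$ would have if the target were drawn from $\mu$ without conditioning on its color. By Bayes' rule, the true law has density $p'/p$ with respect to this one. Also $\E_0\mu'(\phi)=\mu(\phi)$.

Use the coordinates $v=c+rQ^{-1/2}\xi$. Under $\E_0$, the new window is $\cN(D^{1/2}\xi',I-D)$ with $\xi'\sim\gamma_d$, where
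\[
D=I-(1-N^{-1})Q^{1/2}Q'^{-1}Q^{1/2}.
\]
By (\ref{Qstep}), $0\preceq D\preceq2N^{-1}I$. If $h$ is the indicator of the target's color, then $p'=U_Dh(\xi')$ and $q'=U_D(1-h)(\xi')$. Inequalities (\ref{hyp}) and (\ref{rev}) give $\|p'\|_4\le\|h\|_2=p^{1/2}$ and $\|q'\|_{-2}\ge\|1-h\|_{1/2}=q^2$. The true conditional mean of $1/q'$ is therefore
\[
\frac1p\E_0\frac{p'}{q'}=1+\frac1p\E_0\frac{p'^2}{q'}\le1+\frac{\|p'\|_4^2}{p\,\|q'\|_{-2}}\le1+q^{-2}.
\]
Here $q=p_t$ after a switch, and $q=q_t$ otherwise. By (\ref{omega}), $\E[q^{-2}\mid\cF_t]\le2p_t^{N-2}+N^2$. This proves (\ref{inv}).

The true conditional mean of $p'$ is $\E_0p'^2/p=p+\mathrm{Var}_0(p')/p$. Let $a=|\E\,\xi h(\xi)|=|G_t|/2$. The Hermite expansion of $h$ gives $\mathrm{Var}_0(p')\le2N^{-1}a^2+4N^{-2}p$. By H\"older's inequality, $a\le3^{1/4}p^{3/4}$, so $a^2/p\le3^{1/3}a^{2/3}\le|G_t|^{2/3}$. A switch changes the mass of the target's color by $-(1-2q_t)$. This proves (\ref{drift}).

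The true conditional mean of $\mu'(\phi)/p'$ is $\mu(\phi)/p$. A switch replaces the product $p_t\Lambda_t$ by the larger number $\Lambda_t$. Hence $\mu_t(\phi)/(p_t\Lambda_t)$ is a supermartingale. Finally, let $m_+$ and $m_-$ be the masses of the two colors in the initial window. The round is active with target color $\sigma$ with probability $m_\sigma m_{-\sigma}$. Summing over $\sigma$ gives $\E^\circ[\mu_0(\phi)/p_0]\le\E\mu_0(\phi)$ and $\E^\circ[1/q_0]\le1$.
\end{proof}

\begin{lem}\label{slopes}
The average of $\E|G_t|^2$ over all $N^6T$ steps is at most $CN^{-3}$.
\end{lem}

\begin{proof}
Slopes increase the determinant of $Q$. At every step,
\begin{equation}\label{det}
\log\frac{\det Q'}{\det Q}\ge d\log(1-N^{-5})+\log\Big(1+\frac{|\hat G_t|^2}N\Big)\ge\frac{|\hat G_t|^2}{2N}-2dN^{-5}.
\end{equation}
To bound the determinant from above, take $\rho=N^{-8T}/s$ and $\phi=|g-g_\rho|\le2$. Lemma \ref{step} gives $\E^\circ\Lambda_t\le\E^\circ\prod_{j<t}q_j^{-1}\le(2N^2)^T$. By the Cauchy--Schwarz inequality, (\ref{super}) and (\ref{start}),
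\[
\E^\circ\mu_t(\phi)\le\sqrt2\,\E^\circ\sqrt{\mu_t(\phi)}\le\Big(2\,\E^\circ\Lambda_t\;\E^\circ\frac{\mu_t(\phi)}{\Lambda_t}\Big)^{1/2}\le\big(6(2N^2)^TN^{-4T}\big)^{1/2}\le N^{-5}.
\]
Define $\tilde G_t$ like $G_t$, with $g_\rho$ in place of $g$, and set it to zero in inactive rounds. Bessel's inequality gives $|G_t-\tilde G_t|^2\le2\mu_t(\phi)$ in active rounds. Hence $\E|\hat G_t-\tilde G_t|^2\le6N^{-5}$. Gaussian integration by parts gives $Q^{1/2}\tilde G_t=rJ^\top\mu_t(\nabla g_\rho)$ in active rounds, so $|Q^{1/2}\tilde G_t|\le\tau\kappa/\rho\le1/\rho$. Since $Q\succeq I$,
\[
\tr Q'\le\tr Q+2N^{-1}\big(\rho^{-2}+|\hat G_t-\tilde G_t|^2\tr Q\big).
\]
It follows that $Y=\log(\tr Q+N^5\rho^{-2})$ increases in expectation by at most $14N^{-6}$ per step. Initially $Y\le CT\log N$ and $\det Q=1$, and at all times $\log\det Q\le dY$. Summing (\ref{det}) and using $d\le N$, we find that the average of $\E|\hat G_t|^2$ is at most
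\[
2Nd\big(2N^{-5}+14N^{-6}+CN^{-6}\log N\big)\le CN^{-3}.
\]
The lemma follows because $\E|\hat G_t-G_t|^2\le N^{-5}$.
\end{proof}

\begin{lem}\label{active}
A uniformly chosen round is active with probability at most $CN^{-1}\log N$.
\end{lem}

\begin{proof}
We bound $\E^\circ\log(\Lambda_T/q_T)$ from both sides. Fix a round, and let $\pi$ be the probability that it is active.

\emph{Lower bound.} Put $\rho=e^{-N\ell/4}$. Let $v,v'$ be independent draws from $\mu_T$. Since $Q\succeq I$ and the final radius is at most $\tau e^{-N\ell/2}$, the mean of $|J(v-v')|$ is at most $\rho^2$. The mean of $|\chi(v)-\chi(v')|$ is $4p_Tq_T$. Thus, by (\ref{grad}),
\[
4p_Tq_T\le\mu_T(\phi),\qquad\text{where }\phi=2|g-g_\rho|+\rho .
\]
Now (\ref{super}) and (\ref{start}) give $\E^\circ[q_T/\Lambda_T]\le2\sqrt s\,e^{-N\ell/8}$. By Markov's inequality, the probability that the round is active and $\log(\Lambda_T/q_T)\le N\ell/16$ is at most $2\sqrt s\,e^{-N\ell/16}\le1/N$. The logarithm is always nonnegative, so
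\begin{equation}\label{lowtilt}
\E^\circ\log(\Lambda_T/q_T)\ge(\pi-1/N)\,N\ell/16 .
\end{equation}

\emph{Upper bound.} For every $0<q<1$,
\begin{equation}\label{point}
\omega(q)\log(1/q)\le8(\log N)\,\omega(q)(1-2q)+N^{-4}/q .
\end{equation}
For $q\le1/4$, this follows from $\log(1/q)\le4\log N+N^{-4}/q$. For $q>1/4$, it follows from $\omega(q)\le2(3/4)^N$ and the size of $N$. Summing (\ref{drift}), and using $0\le p_t\le1$, gives
\[
\sum_{t<T}\E^\circ[\omega(q_t)(1-2q_t)]\le1+4\ell+2N^{-1}\sum_{t<T}\E|G_t|^{2/3}.
\]
We have $\E^\circ\log\Lambda_T=\sum_{t<T}\E^\circ[\omega(q_t)\log(1/q_t)]$ and $\E^\circ[1/q_t]\le2N^2$. Jensen's inequality also gives $\E^\circ\log(1/q_T)\le\log(1+2N^2)$. Combining these facts with (\ref{point}) yields
\[
\E^\circ\log(\Lambda_T/q_T)\le C\log N\Big(\ell+N^{-1}\sum_{t<T}\E|G_t|^{2/3}\Big).
\]
By Lemma \ref{slopes} and Jensen's inequality, the average of $\E|G_t|^{2/3}$ over all steps is at most $C/N$. Since $T=N^2\ell$, the right side averages to at most $C\ell\log N$ over the rounds. Comparison with (\ref{lowtilt}) proves the lemma.
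\end{proof}

\begin{proof}[Proof of Lemma \ref{decoder}]
The output always has norm at most $\kappa$. Hence $|w|\le2\kappa^2$ and $\tau^2ww^\top\preceq I/4\preceq K$.

The vector $\nu=(-u_0,1)$ satisfies $J\nu=0$. The function $\xi\mapsto\chi(c+rQ^{-1/2}\xi)$ is therefore constant along $Q^{1/2}\nu$, and so $G_t\perp Q^{1/2}\nu$. At every step of every round, the conditional mean of $\nu^\top Q'\nu$ is thus at most
\[
(1-N^{-5}+N^{-6})\,\nu^\top Q\nu+N^{-5}|\nu|^2 .
\]
By induction, $\E\,\nu^\top Q\nu\le2|\nu|^2\le4\kappa^2$ at all times.

Now let $Q$ be the matrix used for the output, and put $W=\tau^2JQ^{-1}J^\top$ and $\hat\nu=(-u(x),1)$. With probability at least $1-N^{-1/2}$, we have $\hat\nu^\top Q\hat\nu\le\nu^\top Q\nu\le4\kappa^2\sqrt N$. Since $w=J\hat\nu$ and $\hat\nu\hat\nu^\top\preceq(\hat\nu^\top Q\hat\nu)Q^{-1}$, Lemma \ref{ns} then gives
\[
\NS(\tau^2ww^\top)\le5\kappa^2\sqrt N\,\NS(W).
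\]

Given $Q$, the probability that the chosen round is active is the probability defining $\NS(W)$, except that $y$ has law $\cN(0,K)$ instead of $\cN(0,K-W)$. The density of the latter with respect to the former is at most $\det(I-K^{-1}W)^{-1/2}\le2$. By Lemma \ref{active}, $\E\NS(W)\le CN^{-1}\log N$.

Finally, a step makes at most $N^6+2N+\E^\circ[1/q_t]$ queries in expectation. The expected total is at most $2N^{14}\ell$, so the query limit intervenes with probability at most $2/N$. Altogether,
\[
\E\,\NS(\tau^2ww^\top)\le2N^{-1}+N^{-1/2}+C\kappa^2N^{-1/2}\log N\le N^{-1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{linear}]
Write $\Delta u(x,y)$ for the vector in the hypothesis. It is unchanged when a linear map is subtracted from $u$. Call $a>0$ \emph{admissible} if $\Pr[|u(x)-Lx|>a]\le\beta$ for some linear $L$. All large $a$ are admissible. It suffices to show that if $a\ge\beta^{-1/2}$ is admissible, then so is $a/2$.

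Subtract the corresponding $L$ from $u$, and let $v=u\,1\{|u|\le a\}$. Then $|\Delta v|\le3a$ always, and $|\Delta v|\le1$ outside an event of probability $4\beta$. Hence $\E|\Delta v|^2\le37\beta a^2$. Let $v_j$ be the Hermite component of $v$ of degree $j$. Direct expansion gives
\[
\E|\Delta v|^2=(\sqrt2-1)^2|v_0|^2+\sum_{j\ge2}\big(2-2^{(3-j)/2}\big)\E|v_j|^2\ge\tfrac16\E|v-v_1|^2 .
\]
The map $v_1$ is linear. Put $\tilde u=u-v_1$ and $E=\{|\tilde u|>a/10\}$. By Markov's inequality, $\gamma_n(E)\le C\beta\le1/4$.

Let $e(x)=\Pr_y[(x+y)/\sqrt2\in E]=U_{I/2}1_E(x)$. By (\ref{hyp}), $\|e\|_3\le\gamma_n(E)^{1/2}$. For small $\beta_0$, therefore,
\[
\Pr[e(x)>1/4]\le64(C\beta)^{3/2}\le\beta/2 .
\]
The set of $x$ with $\Pr_y[|\Delta u(x,y)|>1]>1/4$ also has measure at most $\beta/2$. For every $x$ outside these two sets, there is a $y$ such that $y\notin E$, $(x+y)/\sqrt2\notin E$ and $|\Delta\tilde u(x,y)|\le1$. Then $|\tilde u(x)|\le\sqrt2(a/10+1)+a/10\le a/2$.
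\end{proof}

\section{Proof of Theorem \ref{lower}}

The hard functions use only the first $d=k+1$ coordinates, so we regard queries as points of $\R^d$. Let $b_1,\dots,b_k,b$ be a uniformly random orthonormal basis, let $t$ be uniform on $[-0.1,0.1]$, and put $w=4k/s$. The values $\lfloor b_j^\top x/w\rfloor$, $j\le k$, divide $\R^d$ into prisms parallel to $b$. The hyperplane $b^\top x=t$ cuts each prism into two pieces.

Let $f_1$ assign independent uniform signs to the prisms, and let $f_2$ assign them to the pieces. Summing over the dividing hyperplanes shows that both have surface area at most $2k(1/w+0.4)+0.8\le s$. In particular, $f_1$ satisfies (A1).

\emph{The function $f_2$ is far from all linear $k$-juntas.} Fix the basis and $t$. For a unit vector $v\in\R^d$, let $R_v$ be the reflection in $v^\perp$, and put $\varrho(v)=\Pr_x[f_2(x)\ne f_2(R_vx)]$. Every linear $k$-junta on $\R^n$ is invariant under some such $R_v$. Its distance from $f_2$ is thus at least $\inf_v\varrho(v)/2$.

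We claim that $x$ and $R_vx$ lie in different pieces with probability at least $0.8$. Suppose first that the projection of $v$ onto $b^\perp$ has norm at least $0.01$. Then sharing a prism requires $|v^\top x|\le50w\sqrt k$, which has probability less than $0.2$. In the other case, $b^\top x+b^\top R_vx$ has standard deviation at most $0.02$. With probability at least $0.8$, this sum is at most $0.1$ in absolute value while $|b^\top x|>0.2$. The cut then separates the two points, and the claim follows.

The mean of $\varrho(v)$ over the signs is therefore at least $0.4$. Changing one sign changes $\varrho(v)$ by at most twice the measure of its piece, and each piece has measure at most $w^k$. The bounded differences inequality gives $\Pr[\varrho(v)<0.3]\le\exp(-w^{-k}/200)$. By (\ref{couple}) and the bound $\E|R_vx-R_{v'}x|\le4|v-v'|$, we have $|\varrho(v)-\varrho(v')|\le0.05$ whenever $|v-v'|\le1/(Cs)$. Take a union bound over a net of size $(Cs)^d$, noting that $w^{-k}\ge s^{k/2}$. With probability at least $0.99$ we get $\inf_v\varrho(v)\ge1/4$, and then $f_2$ satisfies (A2).

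\emph{Few queries cannot distinguish $f_1$ from $f_2$.} Fix a deterministic algorithm with $q\le(k\log s)/10$ queries. Reveal the signs as they are needed. The executions on $f_1$ and $f_2$ can be coupled to agree unless the execution on $f_1$ queries both pieces of some prism.

The decision tree contains at most $4^q$ pairs of query points. A fixed pair at distance at least $s^{-1/2}$ can share a prism only if the sine of the angle between its difference and $b$ is at most $w\sqrt{ks}\le s^{-1/4}$. The squared sine has the $\mathrm{Beta}(k/2,1/2)$ law, which stochastically dominates $\mathrm{Beta}(k/2,1)$. This event thus has probability at most $s^{-k/4}$.

The execution on $f_1$ does not depend on $t$. Each pair of its queries at distance less than $s^{-1/2}$ is therefore separated by the cut with probability at most $5s^{-1/2}$. Hence the coupling fails with probability at most
\[
4^qs^{-k/4}+5q^2s^{-1/2}\le0.01,
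\]
since $s\ge Ck^6$. By averaging, the same bound holds for randomized algorithms. A successful tester would have acceptance probabilities on $f_1$ and $f_2$ that differ by at least $1/3-0.01$, which is impossible.\qed

\section{Proofs of the results in Section 6}

\begin{proof}[Proof of Theorem \ref{recover}]
\emph{Upper bound.} Run the first two steps of Algorithm \ref{test}. By the proof of Theorem \ref{main}, with probability at least $0.95$ there is an $L$ satisfying (\ref{Lclose}) and (\ref{sound}). We estimate it by $\ell_1$ regression, as in \cite{CT05}.

Draw $x_1,\dots,x_{n'}\sim\gamma_n$, where $n'=\lceil Cn\rceil$. Call $i$ an outlier if $\|u(x_i)-Lx_i\|_S>\delta^{-1/2}$. With probability at least $0.97$, there are at most $n'/400$ outliers, and for all $v\in\R^n$,
\[
\sum_i|x_i^\top v|\ge n'|v|/2,\qquad\sum_i(x_i^\top v)^2\le4n'|v|^2 .
\]
The bound on the outliers follows from Markov's inequality. For the first displayed bound, symmetrization and contraction show that the expected maximal deviation of the sum from its mean, over unit vectors $v$, is at most $4\sqrt{nn'}$. The second is the usual bound on the norm of a Gaussian matrix. It implies that the outliers contribute at most $n'|v|/10$ to the first sum.

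Choose coordinates on $\R^k$ that are orthonormal for $\|\cdot\|_S$. Fit each coordinate of $u(x_i)$ by a linear function of $x_i$, minimizing the sum of absolute residuals. Call the resulting map $\hat L$, and let $v$ be a row of $\hat L-L$. By optimality and the triangle inequality,
\[
0\ge\sum_i|x_i^\top v|-2\sum_{i\text{ outlier}}|x_i^\top v|-2n'\delta^{-1/2}\ge0.3\,n'|v|-2n'\delta^{-1/2}.
\]
Hence $\E_x\|\hat Lx-Lx\|_S\le7\sqrt{k/\delta}=7\delta\lambda$. By (\ref{tv}), inequality (\ref{sound}) holds for $\hat L$ with the bound $98\delta\le\epsilon$. Any $k$-dimensional subspace containing the rows of $\hat L$ is therefore $\epsilon$-sufficient.

\emph{Lower bound.} Let $Y$ be uniform in the spectral-norm unit ball of $\R^{(n-k)\times k}$. Let $b_1,\dots,b_k$ be an orthonormal basis of its graph $\cV_Y=\{(a,Ya):a\in\R^k\}$. With $w=4k/s$, the function
\[
f_Y(x)=\prod_{j\le k}(-1)^{\lfloor b_j^\top x/w\rfloor}
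\]
satisfies (A1), as in Appendix B.

Let $\cV$ be $\epsilon$-sufficient for $f_Y$, and let $v\perp\cV$ be a unit vector. Suppose that $|b_j^\top v|\ge10w$ for some $j$, and put $t=w/(2|b_j^\top v|)\le1/20$. Translation by $tv$ flips the $j$th factor with probability exactly $1/2$, independently of the other factors. Thus $\Pr[f_Y(x)\ne f_Y(x+tv)]=1/2$. Sufficiency bounds this probability by $2\epsilon+t<1/2$, a contradiction.

Since $\cV$ and $\cV_Y$ have the same dimension, their orthogonal projections differ by at most $10w\sqrt k$ in spectral norm. For $Y,Y'$ in the unit ball, $\|Y-Y'\|$ is at most twice the distance between the projections onto their graphs. The matrices $Y$ served by one output $\cV$ therefore form a set of diameter at most $40w\sqrt k\le s^{-1/2}$. This set has probability at most $s^{-k(n-k)/2}$. Once its randomness is fixed, an algorithm with $q$ queries has at most $2^q$ outputs. Hence $2^qs^{-k(n-k)/2}\ge2/3$, which gives the claim.
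\end{proof}

\begin{proof}[Proof of Corollary \ref{area}]
Put $\alpha=c_0\epsilon$, $\rho=\alpha^2/s$ and $b=\sqrt{2/\pi}\,\rho s$. Run Algorithm \ref{test} with accuracy $\alpha^3$. Also estimate $\Pr[f(x)\ne f(x_\rho)]$ to within $\alpha^3$, with confidence $0.99$, using $C\alpha^{-6}$ queries. Accept if Algorithm \ref{test} accepts and the estimate is at most $b+\alpha^3$. Completeness follows from (\ref{ledoux}).

Suppose $f$ is accepted with probability more than $1/3$. Then $f$ is within $\alpha^3$ of a linear $k$-junta whose link $g$ satisfies
\[
\Pr[g(z)\ne g(z_\rho)]\le b+4\alpha^3\le(1+6\alpha)b .
\]
We may assume that $g$ is not almost everywhere constant. The rest is the argument of \cite{Nee14}, applied to $g$. Let $v=(1+g_\rho)/2$ and $\mathcal I=\Phi'\circ\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. Halfspaces maximize the first moment among sets of given Gaussian measure, so (\ref{grad}) gives $|\nabla v|\le\mathcal I(v)/\rho$.

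The function $\psi(t)=\min(t,1-t)/\mathcal I(t)$ is bounded on $(0,1)$ and has integral $\sqrt{2/\pi}$. Let $a(t)$ be the Gaussian-weighted area of $\{v=t\}$. By the coarea formula,
\[
\rho\int_0^1\psi(t)a(t)\,dt=\rho\,\E[\psi(v)|\nabla v|]\le\E\min(v,1-v)\le(1+6\alpha)b .
\]
By Sard's theorem, some regular value $t\in[\alpha,1-\alpha]$ therefore has $a(t)\le(1+C\alpha)s$. By Markov's inequality, the sets $\{v>t\}$ and $\{g=1\}$ differ in measure at most $(1+6\alpha)b/\alpha\le C\alpha$. Intersect $\{v>t\}$ with a large ball whose boundary meets $\{v=t\}$ transversally. The result is a bounded, piecewise smooth subset of $\R^k$, for which $\Gamma$ equals the weighted boundary area. It defines a linear $k$-junta of surface area at most $(1+\epsilon)s$ within distance $\epsilon$ of $f$.
\end{proof}

\end{document}
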